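# A Family of Fixed-Parameter Algorithms for the Inference of Non Deterministic Automata of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non deterministic finite automaton (*NFA*) has width at most $k$ if every word leads from the initial states to at most $k$ states and is accepted from at most $k$ states. An $n$-state automaton of this kind may need $(n/k)^k$ states in deterministic or residual form.

For every $k\ge2$ we give an algorithm that identifies the languages of these automata from positive and negative examples. It runs in time $k^{O(k^3)}$ times a polynomial in the size of the sample. Its characteristic samples have total length $k^{O(k^3)}$ times a polynomial in $n$ and the size of the alphabet. On them it outputs an *NFA* with $k^{O(k^3)}n$ states. The degrees of the polynomials do not depend on $k$, but $k$ has to be supplied.

With membership and equivalence queries, the dependence on the width drops to $k^{O(k)}$ and no bound has to be supplied. The hypotheses of this second algorithm can be evaluated in polynomial time, but they are not *NFAs*.

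## 1 Introduction

The usual guarantees for the inference of regular languages refer to the minimal deterministic automaton (*DFA*) of the target. This is so for *RPNI* [14], which works from examples, and for Angluin's algorithm [1], which asks queries. The algorithms *DeLeTe2* [7] and *NL\** [6] output residual finite state automata (*RFSAs*), whose states are residuals of the language. Multiplicity automata can be learned in time polynomial in the rank of the Hankel matrix [3], and this covers unambiguous automata.

All these descriptions can be far larger than an *NFA*. Vázquez de Parga, García and Ruiz [17] proposed to build the hypothesis from subautomata of the universal automaton, whose states are intersections of residuals (see also [10]). In one of their examples, a few words are enough to recover a union of three cycles whose *DFA* and *RFSA* have as many states as the product of the cycle lengths. They prove convergence in the limit, with no polynomial bound on the data or on the output.

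No such bound can hold for all *NFAs*. Their characteristic samples must sometimes have superpolynomial length [13], and under cryptographic assumptions they cannot be learned in polynomial time even with queries [2]. So one has to ask which kind of nondeterminism can be inferred without paying for determinization.

We show that bounded *width* is one. Automata of width $k$ include the unions of $k$ automata that are deterministic in both directions, such as the cycles of [17], and also exponentially ambiguous automata. Every regular language has an automaton of finite width. For an $n$-state automaton of width $k$, the *DFA*, the *RFSA* and the Hankel rank can all be about $(n/k)^k$. To our knowledge, the best earlier bound for this class was the $n^{O(k)}$ that follows from determinizing. We remove $k$ from the exponent of $n$ in two settings.

- From examples alone, and given $k$, time and data are $k^{O(k^3)}$ times polynomials of fixed degree. The output is a subautomaton of the universal automaton with $k^{O(k^3)}n$ states (Theorem 3).
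- With membership and equivalence queries, and hypotheses that are not *NFAs*, the time is polynomial in $k^k$, $n$, the size of the alphabet and the length of the counterexamples (Theorem 4 and Corollary 1).

The factors that depend on $k$ remain polynomial in $n$ up to widths $(\log n/\log\log n)^{1/3}$ and $\log n/\log\log n$, respectively. The closest earlier result of this form that we know is due to Blum and Rudich [4]. They learn $k$-term DNF formulas, which are acyclic automata of width $k$, with queries and with the better factor $2^{O(k)}$.

The method rests on sunflowers. If the sets of states reached by several prefixes form a sunflower, the intersection of their residuals is the language of its core. Replacing sunflowers by their cores is Razborov's plucking procedure [16]. Here the states are hidden, so the sunflowers have to be detected from short examples, in a way that further examples cannot disturb. Answering the questions of an algorithm from a sample is a standard device [5, 12, 13].

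Section 2 fixes the notation, and Section 3 studies intersections of residuals. Section 4 gives the family of algorithms and Section 5 the algorithm with queries. Two examples (Section 6) and the conclusions (Section 7) follow.

## 2 Preliminary Definitions and Notation

### 2.1 Finite Automata

We write $\lambda$ for the empty word, and order $\Sigma^*$ by length and then lexicographically. The residual of $L$ by $x$ is $x^{-1}L=\{y:xy\in L\}$.

Let $\mathcal A=(Q,\Sigma,\delta,I,F)$ be an *NFA* for $L$. For words $x,y$ and for $C\subseteq Q$, put
$$S(x)=\delta(I,x),\qquad T(y)=\{q:\delta(q,y)\cap F\ne\emptyset\},\qquad R(C)=\{y:T(y)\cap C\neq\emptyset\}.$$
We write $R(q)$ for $R(\{q\})$. Note that $xy\in L$ if and only if $S(x)\cap T(y)\ne\emptyset$.

**Definition 1.** *The forward width of $\mathcal A$ is $\max_x|S(x)|$ and its backward width is $\max_y|T(y)|$. Its width is the larger of the two.*

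For a finite non empty set of words $U$, let
$$[U]=\bigcap_{u\in U}u^{-1}L.$$
These languages are states of the *universal automaton* of $L$, as defined in [17]. In that automaton a state is initial if it is contained in $L$, and final if it contains $\lambda$. There is an $a$-transition from $[U]$ to $[V]$ when $[V]\subseteq a^{-1}[U]$. Observe that $a^{-1}[U]=[Ua]$.

### 2.2 Grammatical Inference

A *sample* of $L$ is a pair $D=(D_+,D_-)$ of finite sets with $D_+\subseteq L$ and $D_-\cap L=\emptyset$. Its size $\|D\|$ is the sum of $|w|+1$ over its words. A sample is *characteristic* for $L$ and an algorithm if the algorithm outputs an automaton for $L$ on every sample of $L$ that contains it [11, 13]. The algorithm identifies $L$ *in the limit* if, on every complete presentation, its outputs are eventually equal to one fixed automaton for $L$.

A *membership query* asks whether a word is in $L$. An *equivalence query* submits a hypothesis, and receives either a confirmation or a word that the hypothesis misclassifies [1].

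### 2.3 Families of Sets

A list of sets is a *sunflower* with *core* $K$ if any two of its entries intersect exactly in $K$. Repeated entries are allowed. Put
$$\mathrm{sf}(m)=(k+1)!\,m^{k+1}.$$

**Theorem 1.** [8] *For $m\ge2$, every list of $\mathrm{sf}(m)$ sets of size at most $k$ has $m$ entries that form a sunflower.*

This is the Erdős–Rado lemma, applied after padding each entry to size $k+1$ with new elements of its own. We also use the skew form of Bollobás's theorem.

**Theorem 2.** [9] *Let $|A_i|\le\alpha$ and $|B_i|\le\beta$ for $1\le i\le m$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{\alpha+\beta}{\alpha}$.*

## 3 Intersections of Residuals in an Automaton of Bounded Width

In this section and the next, $\mathcal A$ is an *NFA* for $L$ with $n$ states and width at most $k$, where $k\ge2$. The algorithms have no access to $\mathcal A$.

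**Definition 2.** *A set of states is small if it is contained in some $S(x)$. A set of words $U$ is pure, with support $C$, if $C$ is small and $[U]=R(C)$.*

A small set has at most $k$ states, and its subsets and its images $\delta(C,w)$ are small. The set $\{u\}$ is pure with support $S(u)$. If $U$ is pure with support $C$, then $Ua$ is pure with support $\delta(C,a)$. Supports need not be unique, so each pure set will keep the support with which it is first obtained.

**Proposition 1.** *Let $C_1,\dots,C_m$ be a sunflower of sets of states, with core $K$. A word of $R(K)$ lies in every $R(C_i)$, and any other word lies in at most $k$ of them. Hence any $k+1$ of these languages intersect in $R(K)$.*

*Proof.* The sets $C_i\setminus K$ are pairwise disjoint, so $T(y)$ meets at most $k$ of them. ∎

**Proposition 2.** *Let $C_1,\dots,C_j$ be small and let $q\in Q$. If $R(q)\setminus\bigcup_iR(C_i)$ is not empty, it contains a word of length less than $n\binom{(j+1)k}{k}$.*

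*Proof.* Let $y=a_1\cdots a_m$ be a shortest word of this set, and let $q=q_0,\dots,q_m$ be an accepting path for it. For $0\le i\le m$ put
$$A_i=\delta(C_1\cup\dots\cup C_j,\;a_1\cdots a_i),\qquad B_i=T(a_{i+1}\cdots a_m).$$
Then $|A_i|\le jk$, $|B_i|\le k$ and $A_i\cap B_i=\emptyset$.

Suppose that $i<i'$ and $q_i=q_{i'}$. Deleting $a_{i+1}\cdots a_{i'}$ gives a shorter word of $R(q)$, which must lie in $R(C_1\cup\dots\cup C_j)$. Thus $A_i\cap B_{i'}\ne\emptyset$. By Theorem 2, no state occurs more than $\binom{(j+1)k}{k}$ times on the path. ∎

**Definition 3.** *A word is $m$-partial for $U_1,\dots,U_s$ if it lies in more than $m$ of the languages $[U_i]$, but not in all of them.*

**Proposition 3.** *Let $U_1,\dots,U_s$ be pure.*

1. *If there is a $km$-partial word, there is an $m$-partial word of length less than $n\binom{2k}{k}$.*
2. *Suppose that there is no $m$-partial word, that $m\ge k$ and that $s\ge\mathrm{sf}(m+1)$. Then any $m+1$ of the $[U_i]$ have the same intersection as all of them. Moreover $U_1\cup\dots\cup U_s$ is pure, with a support contained in the support of some $U_i$.*

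*Proof.* Let $y$ be $km$-partial, with $y\notin[U_j]$. Some $q\in T(y)$ belongs to more than $m$ supports, and $R(q)\not\subseteq[U_j]$. Proposition 2 gives a short word of $R(q)\setminus[U_j]$, and this word is $m$-partial.

The first assertion of (2) restates the hypothesis. By Theorem 1, some $m+1$ supports form a sunflower, with core $K$. By Proposition 1, the intersection of their languages, and hence of all the $[U_i]$, is $R(K)$. ∎

**Proposition 4.** *Every finite non empty set of words $P_0$ has a subset $P$ of size at most $k+1$ with the following property. If $|C|\le k$ and $P\subseteq R(C)$, then $R(C)$ contains more than $|P_0|/(k^2+1)$ words of $P_0$.*

*Proof.* Call a state *rare* if it lies in $T(y)$ for at most $|P_0|/(k^2+1)$ words $y\in P_0$. Choose $y_0,\dots,y_k\in P_0$, with repetitions allowed, so that $T(y_j)$ contains no rare state of any earlier $T(y_i)$. This is possible because at most $k^2$ rare states have to be avoided, and they exclude fewer than $|P_0|$ words.

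Let $P=\{y_0,\dots,y_k\}$. If $P\subseteq R(C)$, some state of $C$ lies in $T(y_i)\cap T(y_j)$ with $i\ne j$. That state is not rare. ∎

## 4 A Family of Algorithms for the Inference of Automata of Width $k$

We first describe a procedure that may inspect $L$ freely. Afterwards we run it on a sample.

### 4.1 The Procedure BUILD

The procedure uses the following constants, which depend only on $k$.

- $t$ is the least positive integer with $2^t\ge3(kN+1)^k$, where $s=\mathrm{sf}(k^2t+1)$ and $N=\mathrm{sf}((k+1)s)$.
- $h$ is the least positive integer with $h\ge k\binom{kc+k}{k}$, where $c=\lfloor(k^2+1)\ln h\rfloor+1$.
- $r=N(h+1)^{k+1}$, $\;G=\mathrm{sf}(kN+1)$ and $M=\binom{(r+1)k}{k}$.

Since $3(kN+1)^k=(kt)^{O(k^3)}$, we have $t=O(k^3\log k)$. Since $\binom{kc+k}{k}\le(e(c+1))^k$, we have $h=k^{O(k)}$. It follows that $N$ and $r$ are $k^{O(k^2)}$, and that $G$ and $M$ are $k^{O(k^3)}$.

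BUILD receives a guess $\nu$ for $n$. Its two basic operations look only at suffixes of length at most $\nu M$. All choices are made in a fixed order, so the procedure is deterministic.

**COVER**$(W;V_1,\dots,V_j)$ looks for the least word of length at most $\nu M$ in $[W]\setminus\bigcup_i[V_i]$. If there is one, it returns it as a *witness*. Otherwise it *passes*.

**FLOWER**$(U_1,\dots,U_N)$ selects $s$ of its arguments. The *pattern* of a word $y$ is $\{i:y\in[U_i]\}$. Let $\Pi$ be the set of patterns of the words of length at most $\nu M$. For each set $J$ of $k+1$ indices, the operation does the following.

1. Call an index *eligible* if it belongs to every pattern of $\Pi$ that contains $J$. Skip $J$ if fewer than $s$ indices are eligible.
2. Starting from $Z=\emptyset$, add $s$ distinct eligible indices one at a time, each time minimizing
$$\Phi(Z)=\sum_{\pi\in\Pi,\;J\not\subseteq\pi}2^{|\pi\cap Z|}.$$
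3. If every $\pi\in\Pi$ either contains $Z$ or has $|\pi\cap Z|\le t$, return the sets $U_i$ with $i\in Z$.

If no $J$ succeeds, the whole run aborts. Step 2 is the method of conditional expectations (see [15]).

The remaining operations are given in Algorithm 1. They share a list $\mathcal B$ of sets of words, called the *base*. For a set of words $P$, let $\mathcal B_P$ be the list of those $B\in\mathcal B$ with $P\subseteq[B]$.

**Algorithm 1.**

```
PLUCK(𝓕)
  While 𝓕 has at least N entries
    Apply FLOWER to the first N entries; let U be the union of the sets selected
    While |U| ≥ N
      Apply FLOWER to the singletons of the first N words of U
      Delete from U one of the words selected
    Replace the s selected entries of 𝓕 by U
  Return 𝓕

SPLIT(W)
  Y = ∅
  Repeat h+1 times
    𝓒 = the sets V that occur in PLUCK(𝓑_P) for some P ⊆ Y with |P| ≤ k+1
        and for which COVER(V; W) passes
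    If COVER(W; 𝓒) passes, Return 𝓒
    Add the witness to Y
  Append W to 𝓑 and Return the list (W)

BUILD(ν)
  𝓑 = empty list; the only state, which is initial, is {λ}
  For every state U, in order of creation, and every a ∈ Σ
    For every V in SPLIT(Ua)
      Find a state U' for which COVER(V; U') and COVER(U'; V) both pass;
        if there is none, create the state U' = V
      Add the transition (U, a, U')
      If there are more than 1 + 2^k·G·ν states, abort
  Make U final whenever λ ∈ [U], and Return the automaton
```

PLUCK works on a copy of its argument. Every set passed to a basic operation has fewer than $N$ words, and $\mathcal C$ has at most $r$ entries.

### 4.2 Analysis of BUILD

A basic operation can be misled by its limit on the length of suffixes. The next definition describes the evidence for this.

**Definition 4.** *An objection to a call of COVER that passed is a word, of any length, in $[W]\setminus\bigcup_i[V_i]$. An objection to a call of FLOWER is a $kt$-partial word, of any length, for the selected sets. A call is safe if it has no objection shorter than $nM$.*

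FLOWER excludes short $t$-partial words, whereas an objection has to be $kt$-partial. This gap will ensure that long examples cannot discredit the correct guess.

**Proposition 5.** *Consider a call whose arguments are pure.*

1. *If it is a call of FLOWER, then $|\Pi|\le(kN+1)^k$ and the call does not abort.*
2. *If $\nu=n$, the call has no objection of any length.*
3. *If it is a safe call of COVER that passed, then $[W]\subseteq\bigcup_i[V_i]$.*
4. *If it is a safe call of FLOWER, the union of the selected sets is pure, with a support contained in one of theirs. Omitting one selected set does not change the intersection of their languages.*

*Proof.* (1) The pattern of $y$ is determined by the intersection of $T(y)$ with the union of the $N$ supports. This gives the bound on $|\Pi|$.

By Theorem 1, there is a set $Z_0$ of $(k+1)s$ indices whose supports form a sunflower. Consider any $J\subseteq Z_0$ of size $k+1$. By Proposition 1, a pattern that contains $J$ contains $Z_0$, and any other pattern has at most $k$ indices of $Z_0$. In particular, all of $Z_0$ is eligible.

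At each step, at least $ks$ indices of $Z_0$ are unused. Adding one of them at random multiplies $\Phi$ by at most $1+1/s$ in expectation, so the best choice does at least as well. At the end,
$$\Phi(Z)\le(1+1/s)^s|\Pi|\le2^t.$$
Thus a pattern that does not contain $J$ has at most $t$ indices of $Z$. The other patterns contain $Z$, by eligibility. So this $J$ succeeds if no earlier one has.

(2) and (3). If $y\in[W]\setminus\bigcup_i[V_i]$, take $q\in T(y)$ in the support of $W$. Proposition 2 gives a word of $[W]\setminus\bigcup_i[V_i]$ shorter than $nM$. This proves both claims for COVER. For FLOWER, Proposition 3(1) turns an objection into a $t$-partial word shorter than $nM$. When $\nu=n$, step 3 has excluded such words.

(4) By Proposition 3(1), a $k^2t$-partial word would give an objection shorter than $nM$. So Proposition 3(2) applies with $m=k^2t$, and $s-1\ge m+1$. ∎

As long as all calls are safe, induction and Proposition 5 show that all the states, base entries and arguments of calls are pure. They also show that PLUCK$(\mathcal F)$ returns fewer than $N$ sets, with the following properties.

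- (a) The language of each output is an intersection of languages of entries of $\mathcal F$.
- (b) The support of each output is contained in the support of some entry of $\mathcal F$.
- (c) The language of each entry of $\mathcal F$ contains the language of some output.

**Proposition 6.** *As long as all calls are safe, $|\mathcal B|\le nG$.*

*Proof.* Consider SPLIT$(W)$, where $W$ has support $C$. Call $q\in C$ *served* if the base has $kN$ entries whose supports form a sunflower with a core $K$ such that $q\in K\subseteq C$. We first show that $W$ is not appended if every state of $C$ is served.

Fix a round, a state $q\in C$ with its sunflower, and a non empty set $P_0\subseteq Y\cap R(q)$. Take $P\subseteq P_0$ as in Proposition 4. The $kN$ entries of the sunflower have $q$ in their supports, so they all belong to $\mathcal B_P$. By (c), more than $k$ of their languages contain $[V]$ for one and the same output $V$ of PLUCK$(\mathcal B_P)$. Proposition 1 gives
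$$[V]\subseteq R(K)\subseteq[W],$$
so $V\in\mathcal C$. By (a) we have $P\subseteq[V]$. Hence $[V]$ contains more than a fraction $1/(k^2+1)$ of $P_0$.

Apply this repeatedly to the part of $Y\cap R(q)$ that is not yet covered. Since $|Y|\le h$ and $h\,(1-1/(k^2+1))^c<1$, at most $c$ entries of $\mathcal C$ cover $Y\cap R(q)$. Let $E_q$ be the union of their supports, so that $|E_q|\le kc$.

If the round ends with a witness $y$, charge it to some $q\in C\cap T(y)$. The set $E_q$ of this round misses $T(y)$, and it meets $T(y')$ for every earlier witness $y'$ charged to $q$. By Theorem 2, at most $\binom{kc+k}{k}$ rounds are charged to $q$. So at most $h$ rounds end with a witness, and SPLIT returns without appending $W$.

Consequently, each entry of the base can be assigned a state of its support that was not served when the entry was appended. Suppose that $G$ entries were assigned the same state $q$. Then $kN+1$ of their supports would form a sunflower whose core contains $q$. The first $kN$ of them would have served $q$ when the last one was appended, a contradiction. ∎

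**Proposition 7.** *If all calls of BUILD$(\nu)$ are safe and the run does not abort, its output accepts $L$ and is isomorphic to a subautomaton of the universal automaton. The run BUILD$(n)$ does not abort, and none of its calls has an objection.*

*Proof.* Suppose that all calls are safe. By Proposition 5(3), the languages of the sets returned by SPLIT$(Ua)$ have union $a^{-1}[U]$. Also, $V$ is identified with an existing state exactly when their languages are equal. So $a^{-1}[U]$ is the union of the languages of the $a$-successors of $U$. By induction on $|y|$, a word $y$ is accepted from $U$ if and only if $y\in[U]$. The initial state has language $L$, and $U\mapsto[U]$ embeds the output in the universal automaton.

For $\nu=n$, Proposition 5(2) shows inductively that no call has an objection, and Proposition 5(1) shows that FLOWER never aborts. By (b), every state other than $\{\lambda\}$ has language $R(K)$ for a subset $K$ of the support of an entry of the base. Distinct states have distinct languages. By Proposition 6, there are at most $1+2^kGn$ states. ∎

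### 4.3 The Family SNI

We now run BUILD on a sample $D$. A word $y$ is *visible* for a call if $uy\in D_+\cup D_-$ for every word $u$ that occurs in an argument of the call. The basic operations consider only visible words. The tests $P\subseteq[B]$ and $\lambda\in[U]$ are looked up in $D$, and the run aborts if a word that they need is missing. This gives Algorithm 2, which we call $\mathit{SNI}_k$ (sunflower *NFA* inference).

**Algorithm 2.**

```
SNI_k(D+, D−)
  For ν = 1 to ‖D‖
    Run BUILD(ν) on D
    If the run does not abort, none of its calls has a visible objection,
      and its output is consistent with D, Return that output
  Return the prefix tree acceptor of D+
```

**Theorem 3.** *For every $k\ge2$, $\mathit{SNI}_k$ outputs an NFA consistent with its input, in time $k^{O(k^3)}(|\Sigma|\,\|D\|)^{O(1)}$. If $L$ is accepted by an NFA with $n$ states and width at most $k$, then:*

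1. *$L$ has a characteristic sample of size $k^{O(k^3)}(|\Sigma|\,n)^{O(1)}$.*
2. *On every sample of $L$ that contains it, the output has $k^{O(k^3)}n$ states and is isomorphic to a subautomaton of the universal automaton of $L$.*
3. *$\mathit{SNI}_k$ identifies $L$ in the limit.*

*All the implied constants are absolute.*

*Proof.* Consistency is immediate. A run with guess $\nu$ calls SPLIT at most $b_\nu=|\Sigma|(1+2^kG\nu)$ times. This number also bounds the size of the base and the length of the words in the sets handled. Each call of SPLIT, together with the processing of its result, makes $k^{O(k^3)}b_\nu$ basic calls. A basic call scans the suffixes of $D$, and FLOWER tries at most $N^{k+1}=k^{O(k^3)}$ sets $J$. The time bound follows.

For each $\nu\le n$, consider the run of BUILD$(\nu)$ with free access to $L$. Follow it up to and including its first unsafe call, or to its end if it has none. All the arguments in this part of the run are pure. Put in the sample, with their correct labels:

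- the words looked up directly;
- for each call of COVER that returns a witness, the words that make the witness visible;
- for each call of FLOWER and each $\pi\in\Pi$, the words that make visible one word of length at most $\nu M$ with pattern $\pi$;
- for the unsafe call, if there is one, the words that make visible one objection shorter than $nM$.

Add any one word of length $n$, so that $\|D\|\ge n$. Every word used has length at most $b_n+nM$. By the count of calls and Proposition 5(1), the sample has the size stated in (1).

Let $D$ be any sample of $L$ that contains this one, and let $\nu\le n$. In the part of the run just considered, each call of COVER finds the same least witness as with free access, or correctly finds none. Each call of FLOWER sees exactly the same set $\Pi$. So the run on $D$ reproduces that part.

If the free run has an unsafe call, the run on $D$ is rejected because of a visible objection, whatever it does afterwards. Otherwise the two runs coincide, and by Proposition 7 they either abort or give a correct automaton. Also by Proposition 7, the run with $\nu=n$ is accepted. Hence the first accepted run has $\nu\le n$, and its output is correct and has at most $1+2^kGn$ states. This proves (1) and (2).

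A complete presentation eventually contains the characteristic sample. From then on, each run with $\nu\le n$ that can be accepted has a fixed output, and a visible objection stays visible. So the output changes at most $n$ more times, which proves (3). ∎

## 5 Inference with Queries

If queries are allowed and the hypothesis need not be an *NFA*, linear programming can replace the search for sunflowers. In this section $\mathcal A$ has $n$ states, forward width at most $k$ and backward width at most $l$, where $k,l\ge1$. For the moment the algorithm is given an integer $l'\ge l$.

The algorithm keeps a finite set $X$ of prefixes and a finite set $Y$ of suffixes. Let $\mathrm{row}(u)=\{y\in Y:uy\in L\}$.

**Definition 5.** *A set $E\subseteq Y$ refutes a word $z$ if there are weights $w(y)\ge0$, for $y\in Y\setminus E$, of total at most $l'$, such that*
$$\sum_{y\in\mathrm{row}(x)\setminus E}w(y)\ge1\qquad\text{for every }x\in X\text{ with }xz\in L.$$

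The hypothesis $H(X,Y)$ is the *DFA* whose states are the subsets of $Y$. Its initial state is $\mathrm{row}(\lambda)$, its final states are those that contain $\lambda$, and its transitions are
$$\Delta(E,a)=\{y\in Y:E\text{ does not refute }ay\}.$$
This automaton is not written out. It is specified by $l'$ and by the labels of $Y\cup XY\cup X\Sigma Y$, and each transition is computed in polynomial time by solving $|Y|$ linear programs.

**Algorithm 3.**

```
X = ∅, Y = {λ}
While the equivalence query on H(X,Y) returns a counterexample
  Find its shortest prefix ua after which the state of H(X,Y) is not row(ua)
  Choose y ∈ Y on which Δ(row(u), a) and row(ua) differ, and let z = ay
  If uz ∈ L, add u to X; else add z to Y
Return H(X,Y)
```

All labels are obtained by membership queries. The prefix $ua$ exists because the initial state is correct and the last state is wrong on $\lambda$.

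**Theorem 4.** *Algorithm 3 returns a hypothesis for $L$ after at most*
$$n\binom{k+l-1}{k}+n\binom{(k-1)(ll'+1)}{k-1}$$
*counterexamples. Its time is polynomial in this number, in $|\Sigma|$, in $\log l'$ and in the length of the longest counterexample.*

*Proof.* In each iteration, either $uz\notin L$ and $\mathrm{row}(u)$ does not refute $z$, or $uz\in L$ and $\mathrm{row}(u)$ refutes $z$.

*First case.* We claim that some $q\in T(z)$ satisfies $Y\cap R(q)\subseteq\mathrm{row}(u)$. Otherwise, for each $q\in T(z)$ choose a word of $(Y\cap R(q))\setminus\mathrm{row}(u)$ and give it weight 1. The total weight is at most $l$. If $xz\in L$, then $S(x)$ contains some $q\in T(z)$, and the word chosen for $q$ is in $\mathrm{row}(x)$. So $z$ would be refuted.

Charge the iteration to such a state $q$. Let $(u_1,z_1),(u_2,z_2),\dots$ be the iterations of this case charged to $q$. We have $T(z_j)\cap S(u_j)=\emptyset$, and in particular $q\notin S(u_j)$. For $i<j$, the word $z_i$ is in $Y\cap R(q)$ at the time of $(u_j,z_j)$, so $T(z_i)\setminus\{q\}$ meets $S(u_j)$. By Theorem 2, there are at most $\binom{k+l-1}{k}$ such iterations.

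*Second case.* Charge the iteration to any $q\in S(u)\cap T(z)$. Let $w$ be the refuting weights, and for $p\in Q$ put
$$\mu(p)=\sum_{y:\;p\in T(y)}w(y).$$
Then $\sum_p\mu(p)\le ll'$. Also $\mu$ vanishes on $S(u)$, because the weighted words are outside $\mathrm{row}(u)$.

Let $x$ be the prefix added by an earlier iteration of this case charged to $q$. Then $xz\in L$, so
$$1\le\sum_{y\in\mathrm{row}(x)\setminus\mathrm{row}(u)}w(y)\le\sum_{p\in S(x)\setminus\{q\}}\mu(p).$$
If $k=1$ this is impossible, so $q$ is charged at most once. If $k\ge2$, let $K=\{p:\mu(p)\ge1/(k-1)\}$. This set has at most $(k-1)ll'$ states. It misses $S(u)\setminus\{q\}$, and it meets $S(x)\setminus\{q\}$ for every such earlier $x$. By Theorem 2, $q$ is charged at most $\binom{(k-1)(ll'+1)}{k-1}$ times.

Summing over $q$ gives the bound. Each iteration adds one word to $X$ or to $Y$, and a word added to $Y$ is one letter longer than a word already there. The time bound follows. ∎

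**Corollary 1.** *There is one algorithm, given no bound on size or width, that learns every regular language from membership queries and equivalence queries with polynomially evaluable hypotheses. If the language has an $n$-state NFA of forward width at most $k$ and backward width at most $l$, the time is polynomial in $n$, $|\Sigma|$, $\max(k,l)^{\min(k,l)}$ and the length of the longest counterexample.*

*Proof.* In stage $i=1,2,\dots$, run Algorithm 3 for $2^i$ steps with each $l'\in\{1,2,4,\dots,2^i\}$, both on $L$ and on its reversal. Stop as soon as a hypothesis is confirmed.

Reversal exchanges the two widths, so we may assume $k\le l$. Take the value of $l'$ with $l\le l'<2l$. The bound of Theorem 4 is then at most
$$nl^k+n\,(e(2l^2+1))^{k-1},$$
which is $O(n)\cdot l^{O(k)}$. The stages add only a polynomial overhead. ∎

For $k=1$ this is polynomial for all *DFAs*, as in [1]. For $k=l$ the factor is $k^{O(k)}$.

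## 6 Two Examples

### 6.1 A Union of Counters

Let $\Sigma=\{a_1,\dots,a_k\}$ and $p>k$. Let $L_{k,p}$ be the set of words in which some letter occurs a number of times divisible by $p$. It is accepted by $k$ disjoint cycles of length $p$. The $i$-th cycle advances on $a_i$ and ignores the other letters, and its state 0 is both initial and final. So $n=kp$ and the width is $k$.

The residual of a word depends on its vector of counts $v\in\mathbb Z_p^k$. If $v_j\ne v'_j$, take a word whose $j$-th count is $-v_j$ and whose $i$-th count differs from $-v'_i$ for every $i\ne j$. It belongs to the residual of $v$ and not to that of $v'$. So the $p^k$ residuals are pairwise incomparable, and none is a union of others. Every *DFA* and every *RFSA* for $L_{k,p}$ therefore has at least $(n/k)^k$ states.

The Hankel matrix has the submatrix $J-(J_p-I_p)^{\otimes k}$, where $J$ and $J_p$ are all-ones matrices. Its rank over any field is at least $(p-1)^k-1$. This is also a lower bound for multiplicity automata and for unambiguous automata.

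On the other hand, the words $a_1^j(a_2\cdots a_k)^i$, for $0\le i\le k$, reach sets that form a sunflower. Its core is the single state $j$ of the first cycle. So $k+1$ residuals intersect in the language of that state, which is not itself a residual. Intersections of this kind are what keeps the output of $\mathit{SNI}_k$ linear in $p$.

### 6.2 An Exponentially Ambiguous Automaton

Add a letter $\#$ to the previous automaton, and a new state that becomes the only final one. On $\#$, each state 0 goes to all the states 0 and to the new state. The result accepts $(L_{k,p}\#)^+$ and has width $k+1$. The word $\#^m$ has $k^m$ accepting paths. Thus Theorems 3 and 4 also apply to automata that make a new non deterministic choice in every block of the input.

## 7 Conclusions

Automata of bounded width can be inferred with time and data whose polynomial degree does not depend on the width, and the inferred *NFA* has a number of states linear in that of the target. This turns the saving observed in [17] on a union of cycles into a guarantee for a hierarchy that exhausts the regular languages. Since an $n$-state automaton has width at most $n$, the dependence on $k$ cannot be made polynomial. For Theorem 3 this follows from [13], and for Corollary 1 it follows from the cryptographic assumptions of [2].

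The results have limits. The constants of $\mathit{SNI}_k$ are far too large for practical use, and we report no experiments. That algorithm needs a bound on the width, and the algorithm with queries does not output an *NFA*. We do not know whether these two restrictions can be removed. Nor do we know whether the dependence on the width can be lowered to $2^{O(k)}$, which would give polynomial bounds up to logarithmic width.
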